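\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\MS}{\mathrm{MS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The separability problem for marginal homogeneity \\ and marginal symmetry in multi-way tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decomposition of a contingency table model is separable if the likelihood ratio statistics of its components add up asymptotically to that of the model.
Okahara and Tahata left open whether the decomposition of marginal homogeneity into the marginal logistic and marginal moment equality models is separable.
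We show that it is not when there are three or more categories.
In fact, in tables larger than $2\times2$, marginal homogeneity has no nontrivial separable decomposition into models for the one-way margins.
More generally, in such tables, marginal symmetry of order $k$ can be separated into models for the $k$-way margins if and only if it coincides with complete symmetry.
The components may be finitely many arbitrary sets, so order-restricted and singular models are covered.
For every decomposition of marginal homogeneity into smooth marginal models with independent constraints, we also find local alternatives that the overall test detects with probability close to one, while no test of a component has power appreciably above its level.
On the positive side, margins of order $k+1$ suffice for a separation, and every linear consequence of marginal symmetry has a unique closed complement for which the statistics add exactly.
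The asymptotic results concern a fixed table with positive cell probabilities.
\end{abstract}

\section{Introduction}\label{intro}

Matched responses on a common ordinal scale are summarized in a square or multi-way contingency table.
The first question about such a table is usually whether the responses have the same distribution.
When this hypothesis is rejected, one would like to know why.
A common approach is to write it as the intersection of weaker hypotheses and to test each of them.

The artificial data in Table \ref{tab1} show how this can go wrong.
Equality of the two margins is rejected, with a likelihood ratio statistic of $10.12$ on two degrees of freedom (df).
The hypothesis is equivalent to the conjunction of two statements: the margins differ by a shift on the cumulative logit scale, and they have the same mean.
Yet each statement has a statistic below $0.73$ on one df.

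\begin{table}[htbp]
\centering
\caption{Artificial matched pair data, $n=724$}\label{tab1}
\begin{tabular}{cccc}
\toprule
 & $X_2=1$ & $X_2=2$ & $X_2=3$\\
\midrule
$X_1=1$ & 108 & 100 & 0\\
$X_1=2$ & 100 & 200 & 14\\
$X_1=3$ & 0 & 2 & 200\\
\bottomrule
\end{tabular}
\end{table}

Let $X_1,\dots,X_T$ take values in $\{1,\dots,r\}$, where $r,T\ge2$.
For $1\le k\le T$, the table has \textit{marginal symmetry of order $k$} ($\MS_k$) if $(X_{t_1},\dots,X_{t_k})$ has the same distribution for every ordered choice of distinct indices \citep{BD90}.
The case $k=1$ is \textit{marginal homogeneity} (MH), and the case $k=T$ is \textit{complete symmetry} (S).
Given scores $u_1\le\dots\le u_r$ with $u_1<u_r$, the \textit{marginal moment equality} (ME) model is
\[
\mathrm{E}(u_{X_1})=\dots=\mathrm{E}(u_{X_T}).
\]
With $F_i^{(t)}=\Pr(X_t\le i)$ and $g$ the logit function, the \textit{marginal logistic} (ML) model is
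\begin{equation}\label{ml}
g(F_i^{(t)})=g(F_i^{(1)})-\Delta_t\qquad(i=1,\dots,r-1;\ t=2,\dots,T).
\end{equation}

Write $G^2(M)$ for the likelihood ratio goodness-of-fit statistic of a model $M$.
Following \citet{A62} and \citet{DS63}, we say that models $M_1,\dots,M_m$ containing $M_0$ \textit{separate} $M_0$ at a distribution $\pi\in M_0$ if, under $\pi$,
\begin{equation}\label{sep}
G^2(M_0)=G^2(M_1)+\dots+G^2(M_m)+o_p(1).
\end{equation}
A decomposition is separable if this holds at every $\pi\in M_0$.
We call the separation \textit{trivial} at $\pi$ if $G^2(M_0)=\max_jG^2(M_j)+o_p(1)$.

The S model has many separable decompositions.
\citet{TT07} proved the separability of quasi-symmetry and marginal symmetry.
\citet{OT24} proved that of their $f$-divergence ordinal quasi-symmetry model and the ME model.
\citet{LA94} and \citet{L96} gave general sufficient conditions for a log-linear model and a marginal model to be separable.
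In each of these results, one component restricts the joint distribution.

The MH model also has many decompositions, whose components involve only the margins.
It holds if and only if ML and ME both hold \citep{MNT05,TKT07}, and \citet{TT08} gave decompositions using higher moments.
These are logical equivalences and do not address \eqref{sep}.
In their concluding section, \citet{OT24} pointed out that the separability of ML and ME remained unproved.

This paper has three aims.
The first is to settle this question for all marginal models at once.
Let $(r,T)\ne(2,2)$.
We prove that, unless $\MS_k$ coincides with S, every separable decomposition of $\MS_k$ into models for the $k$-way margins is trivial.
No smoothness is required of the components.
We also list all regular hypotheses about one-way margins, with at least two df, that can be separated into such models at given values of the margins.

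The second aim is to measure the failure.
Every decomposition of MH into smooth marginal models with independent constraints admits an arbitrarily strong form of the conflict in Table \ref{tab1}, whatever tests are used for the components.

The third aim is to construct decompositions that work.
Margins of order $k+1$ are enough for \eqref{sep}, and with the joint distribution the remainder can be removed altogether.

Section \ref{crit} gives a criterion for separating a marginal model.
Section \ref{iff} applies it to marginal symmetry.
Section \ref{gof} treats the consequences for testing and the new decompositions.
Section \ref{emp} contains examples, and Section \ref{fin} concludes.

\section{Separability of marginal models}\label{crit}

This section reduces separability to a question about products of functions.

An \textit{array} is a real vector indexed by the cells $x\in\{1,\dots,r\}^T$, and $e_x$ is the unit array at $x$.
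For an array $\delta$ and a function $a$ on the cells, put $\delta(a)=\sum_x\delta_xa(x)$, and let $\delta a$ be the array with entries $\delta_xa(x)$.
Let $\PP$ be the set of strictly positive probability arrays.
A \textit{model} is any nonempty subset of $\PP$.
If $p$ is the array of proportions in a multinomial sample of size $n$, then
\[
G^2(M)=2n\inf_{q\in M}I(p:q),\qquad I(p:q)=\sum_xp_x\log\frac{p_x}{q_x}.
\]

Let $L$ be a linear space of functions containing the constants, and let $L^\perp$ be the space of arrays that annihilate it.
The \textit{fibre} of $\pi\in\PP$ is $\Phi(\pi)=(\pi+L^\perp)\cap\PP$.
A model is \textit{$L$-marginal} if it is a union of fibres.
We mainly use the space $L_k$ spanned by the functions of at most $k$ variables, and then say \textit{$k$-marginal}.
In this case a fibre consists of the distributions with given $k$-way margins.

An $L$-marginal model is \textit{smooth} if it is the zero set of a $C^1$ map $h:\PP\to\mathbb R^d$ that is constant on fibres.
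It is \textit{regular} at one of its points $\pi$, with $d$ df, if the derivative of $h$ at $\pi$ has rank $d$ on $V=\{z:z(1)=0\}$.
The derivative of each component of $h$ is $z\mapsto z(a)$ for a unique function $a$ with $\pi(a)=0$.
These functions span the \textit{constraint space} $N$.
It is contained in $L$ and is the same at all points of $\Phi(\pi)$.
For example, the \textit{linear model}
\[
H(N)=\{\pi\in\PP:\pi(a)=0\text{ for all }a\in N\},
\]
if nonempty, is regular everywhere with constraint space $N$.

We need a version of the approximation of \citet{C54} for arbitrary sets.
Equip $V$ with the norm $\|z\|_\pi^2=\sum_xz_x^2/\pi_x$, and put $z_n=\sqrt n(p-\pi)$, where $\pi\in M$.
When $z_n$ stays bounded, so does $nI(p:\pi)$.
Pinsker's inequality then confines the infimum defining $G^2(M)$ to those $q$ for which $\sqrt n(q-\pi)$ is bounded.
Uniformly over such $q$, Taylor's theorem gives
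\[
2nI(p:q)=\|z_n-\sqrt n(q-\pi)\|_\pi^2+o(1).
\]
The sets $\sqrt n(M-\pi)$ contain $0$.
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which they converge to a closed set, in the sense that their distance functions converge locally uniformly.
This notion does not depend on the norm.
If $M$ is $L$-marginal and $\pi'\in\Phi(\pi)$, then $\sqrt n(M-\pi')$ and $\sqrt n(M-\pi)$ agree on any fixed ball for large $n$.
This proves the following lemma.

\begin{lem}\label{lem1}
Let $M$ be $L$-marginal and $\pi\in M$.
Every sequence of sample sizes tending to infinity has a subsequence for which there is a closed set $\Gamma=\lim\sqrt n(M-\pi)$ such that, for every $\pi'\in\Phi(\pi)$,
\[
G^2(M)=\dist^2_{\pi'}\bigl(\sqrt n(p-\pi'),\Gamma\bigr)+o_p(1)
\]
under any sequence of distributions $\pi'+O(n^{-1/2})$.
\end{lem}

For a regular model no subsequence is needed, and $\Gamma=V\cap N^\perp$.
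Its orthogonal complement for $\|\cdot\|_\pi$ is $\{\pi a:a\in N\}$, and
\begin{equation}\label{nc}
\dist_\pi^2(z,\Gamma)=\max_{0\ne a\in N}\frac{z(a)^2}{\pi(a^2)}.
\end{equation}
A sum of orthogonal projections is a projection exactly when their ranges are orthogonal.
We thus recover the criterion of \citet{A62}.
If $M_0,M_1,M_2$ are regular at $\pi$ with constraint spaces $A\oplus B$, $A$ and $B$, then \eqref{sep} holds at $\pi$ if and only if
\begin{equation}\label{ait}
\pi(ab)=0\qquad(a\in A,\ b\in B).
\end{equation}
The two statistics are then asymptotically independent chi-squared variables, so the separation is nontrivial when $A,B\neq\{0\}$.

Now let $M_0$ be a smooth $L$-marginal model, regular at $\pi$, whose constraint space $N$ has dimension $d\ge2$.
Consider the condition that, for some nonzero subspaces $A$ and $B$,
\begin{equation}\label{split}
N=A\oplus B,\qquad ab\in L\ \text{ and }\ \pi(ab)=0\quad(a\in A,\ b\in B).
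\end{equation}
If it holds, an invertible linear change of $h$ divides the constraints into two groups with constraint spaces $A$ and $B$.
Since $ab\in L$, condition \eqref{ait} holds throughout $\Phi(\pi)$.
The two resulting models therefore separate $M_0$ on the whole fibre.

Conversely, suppose that \eqref{split} fails.
Let $M_1,\dots,M_m\supseteq M_0$ be arbitrary $L$-marginal models that separate $M_0$ at every $\pi'$ in a neighborhood of $\pi$ in $\Phi(\pi)$.
We show in three steps that the separation is trivial at $\pi$.

\medskip
\noindent\textit{Step 1. The limiting sets are convex.}
Pass to a subsequence for which Lemma \ref{lem1} gives limits $\Gamma_1,\dots,\Gamma_m$.
All of them contain $\Gamma_0=V\cap N^\perp$.
Since $\sqrt n(p-\pi')$ has a nondegenerate normal limit on $V$, equation \eqref{sep} and continuity give
\begin{equation}\label{pyth}
\dist^2_{\pi'}(z,\Gamma_0)=\sum_{j=1}^m\dist^2_{\pi'}(z,\Gamma_j)\qquad(z\in V).
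\end{equation}
Each function
\[
f_j(z)=\|z\|_\pi^2-\dist_\pi^2(z,\Gamma_j)=\sup_{c\in\Gamma_j}\bigl\{2\langle z,c\rangle_\pi-\|c\|_\pi^2\bigr\}
\]
is finite and convex, and their sum is differentiable by \eqref{pyth}.
Subdifferentials add, so each $f_j$ is differentiable.
If $c$ is a nearest point of $\Gamma_j$ to $z$, then $2c$ is a subgradient of $f_j$ at $z$.
Nearest points are therefore unique.
A closed subset of a Euclidean space with unique nearest points is convex \citep{M35}.
Hence $\Gamma_j$ is convex.
As it is closed and contains the subspace $\Gamma_0$, we also have $\Gamma_j+\Gamma_0=\Gamma_j$.

\medskip
\noindent\textit{Step 2. Their polar cones are invariant.}
The closed convex cone
\[
K_j=\{a\in N:c(a)\le0\text{ for all }c\in\Gamma_j\}
\]
does not depend on $\pi'$.
Let $a\in N$.
Since $\langle\pi'a,c\rangle_{\pi'}=c(a)$ and $\Gamma_j$ is convex, $a\in K_j$ if and only if $\dist_{\pi'}(\pi'a,\Gamma_j)=\|\pi'a\|_{\pi'}$.
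The right side equals $\dist_{\pi'}(\pi'a,\Gamma_0)$, so \eqref{pyth} yields
\begin{equation}\label{polar}
a\in K_j\iff\pi'a\in\bigcap_{1\le i\le m,\ i\ne j}\Gamma_i.
\end{equation}
For $\delta\in L^\perp$, define the linear map $E_\delta:N\to N$ by $\pi(a'E_\delta a)=\delta(aa')$ for all $a'\in N$.
If $\pi'=\pi+\delta$, the arrays $\pi'a$ and $\pi a+\pi E_\delta a$ differ by an element of $\Gamma_0$.
Applying \eqref{polar} at both $\pi'$ and $\pi$, we find that for all small $\delta\in L^\perp$,
\begin{equation}\label{inv}
a\in K_j\iff a+E_\delta a\in K_j.
\end{equation}

\medskip
\noindent\textit{Step 3. One component carries the whole statistic.}
No proper nonzero subspace $A$ of $N$ is invariant under all the $E_\delta$.
Indeed, let $B$ be its orthogonal complement for the inner product $\pi(ab)$.
Then $\delta(ab)=\pi(bE_\delta a)=0$ for all $\delta\in L^\perp$, so \eqref{split} would hold.

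Suppose that $K_j$ is neither $\{0\}$ nor $N$.
The subspace $K_j\cap(-K_j)$ is invariant by \eqref{inv}, so it is zero.
Thus $K_j$ is pointed and has an extreme ray, spanned by some $a$.
For small $\delta$, both $a\pm E_\delta a$ lie in $K_j$, and their average is $a$.
Hence $E_\delta a$ is a multiple of $a$.
This gives an invariant line, which is impossible because $d\ge2$.

If $K_j=\{0\}$, then $0$ is an interior point of $\Gamma_j$.
Otherwise there would be a supporting functional at $0$, and it would vanish on $\Gamma_0$ and so be a nonzero element of $K_j$.
By \eqref{pyth}, $0$ cannot be interior to every $\Gamma_j$.
Therefore $K_j=N$ for some $j$, which means that $\Gamma_j=\Gamma_0$.
Along our subsequence, $G^2(M_j)=G^2(M_0)+o_p(1)$.
Every subsequence has a further subsequence of this kind, and $G^2(M_i)\le G^2(M_0)$ for all $i$.
So the separation is trivial, and we have proved the following theorem.

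\begin{thm}\label{thm1}
Let $M_0$ be a smooth $L$-marginal model, regular at $\pi$ with $d\ge2$ df.
The following are equivalent.
\begin{enumerate}
\item[(a)] Finitely many $L$-marginal models, not necessarily smooth, separate $M_0$ on a neighborhood of $\pi$ in $\Phi(\pi)$, and do so nontrivially at $\pi$.
\item[(b)] The constraint space has a splitting \eqref{split}.
\item[(c)] $M_0$ is the intersection of two smooth $L$-marginal models, regular at $\pi$ with positive df adding up to $d$, that separate it on all of $\Phi(\pi)$.
\end{enumerate}
\end{thm}

For a single $\pi$, equation \eqref{pyth} has many solutions, including all pairs of mutually polar cones modulo $\Gamma_0$ \citep{M62}.
The restriction in Theorem \ref{thm1} arises because a marginal model stays the same when the association changes, while the metric does not.

\section{Necessary and sufficient condition for separating marginal symmetry}\label{iff}

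This section decides when \eqref{split} holds, first for one-way margins and then for marginal symmetry of every order.

\subsection{One-way margins}

Let $L=L_1$, assume \eqref{split}, and take nonzero $a\in A$ and $b\in B$.
Write $a=\sum_ta_t(x_t)$ and $b=\sum_tb_t(x_t)$, where every term has mean zero under $\pi$.
Consider the analysis of variance decomposition of $ab$ with respect to the product of the margins of $\pi$.
Its two-factor terms must vanish, so
\begin{equation}\label{two}
a_s(x_s)b_t(x_t)+b_s(x_s)a_t(x_t)=0\qquad(s\ne t).
\end{equation}
If $a_s\ne0$ and $b_s=0$, this forces $b=0$.
The same is true with $a$ and $b$ exchanged.
Hence $J=\{t:a_t\ne0\}$ equals $\{t:b_t\ne0\}$ and does not depend on the choice of $a$ and $b$.

If $J$ has one element, $N$ consists of functions of one variable.
Otherwise \eqref{two} gives $b_t=c_ta_t$ for $t\in J$, with $c_s=-c_t\ne0$ whenever $s\ne t$.
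Then $J=\{s,t\}$, and $b$ is a multiple of $a_s-a_t$.
Each of $a$ and $b$ determines the other up to a scalar, so $N=\spn\{a_s,a_t\}$.

Both cases do occur.
In the first, any orthogonal splitting of $N$ satisfies \eqref{split}.
In the second, scale $a_s$ and $a_t$ to have equal variances.
Then $(a_s+a_t)(a_s-a_t)=a_s^2-a_t^2$ belongs to $L_1$ and has mean zero.
This is the sum and difference device of \citet{P39} and \citet{Mo39}.
We obtain a complete list.

\begin{thm}\label{thm2}
A smooth $1$-marginal model, regular at $\pi$ with at least two df, satisfies the conditions of Theorem \ref{thm1} if and only if its constraint space either
\begin{enumerate}
\item[(i)] consists of functions of one and the same variable, or
\item[(ii)] is spanned by one function of $X_s$ and one function of $X_t$, for some $s\ne t$.
\end{enumerate}
\end{thm}

\subsection{Margins of general order}

We have $\MS_k=H(N_k)$, where $N_k$ is spanned by the differences
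\[
f(x_{t_1},\dots,x_{t_k})-f(x_{s_1},\dots,x_{s_k})
\]
for arbitrary $f$ and two lists of $k$ distinct indices.
Equivalently, $N_k$ consists of the functions in $L_k$ that sum to zero over every orbit of cells under permutations of the variables.
These functions vanish at the \textit{diagonal cells} $(i,\dots,i)$.
In particular, $N_1$ contains no nonzero function of one variable.
If $(r,T)\ne(2,2)$, then $\dim N_k\ge(T-1)(r-1)\ge2$, and Theorem \ref{thm2} shows that MH does not satisfy \eqref{split}.

Now let $2\le k\le T-1$, with $k\le T-2$ if $r=2$.
Write $L=L_k$ and $N=N_k$.
Suppose that $N=A\oplus B$, with $ab\in L$ for all $a\in A$ and $b\in B$.
Let $P$ be the projection on $A$ along $B$, and $P^*$ its transpose on the dual space $N^*$.
We shall prove that $P^*$ is a scalar, so that $A$ or $B$ is zero.

Let $[x]\in N^*$ denote evaluation at $x$.
An array $\delta$ represents the element $\sum_x\delta_x[x]$.
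It represents zero exactly when all its ordered $k$-way margins are equal to one array $\theta$, which is then symmetric.
The $[x]$ span $N^*$, and $[x]=0$ for diagonal $x$.

A \textit{box} is a nonempty set of cells $R=R_1\times\dots\times R_T$.
Call it \textit{thin} if it contains at most one diagonal cell, and put
\[
D(R)=\spn\{[x]-[y]:x,y\in R\}.
\]
We use three facts about boxes.

\begin{enumerate}
\item[(F1)] \textit{Let $\delta\in N^\perp$ be supported in a thin box $R$.
If $R$ contains a diagonal cell $y$, then $\delta-\delta(1)e_y\in L^\perp$; otherwise $\delta\in L^\perp$.}

Any variable can be put in any position of a margin.
So $\theta(i_1,\dots,i_k)\ne0$ requires every $i_l$ to lie in $\bigcap_tR_t$, which has at most one element.

\item[(F2)] \textit{Suppose that several arrays have the same $k$-way margins and are supported in boxes with nonempty intersection $R$.
Then some array supported in $R$ has these margins.}

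The common margins are supported in the projections of $R$.
For each $t$, choose a map from $\{1,\dots,r\}$ onto $R_t$ that fixes $R_t$ pointwise.
Recoding one of the arrays by these maps leaves its $k$-way margins unchanged.

\item[(F3)] \textit{If two boxes $R$ and $R'$ meet and lie in a common thin box, then $D(R)\cap D(R')=D(R\cap R')$.}

An element of the left side is represented by zero-sum arrays on $R$ and on $R'$.
They have the same $k$-way margins by (F1), and (F2) applies.
\end{enumerate}

A \textit{cube} is a box with $k+1$ sides of size two and all other sides of size one.
An \textit{edge} is a pair of cells differing in one coordinate.
For a cube $C$, let $\delta_C$ be an array supported in $C$ whose entries alternate between $1$ and $-1$ along edges.
The elements of $L^\perp$ supported in $C$ are exactly the multiples of $\delta_C$.
Define $Q_C:N\to N^*$ by
\[
Q_Ca=\sum_{x\in C}(\delta_C)_x\,a(x)[x].
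\]
Since $\delta_C(ab)=0$ for $a\in A$ and $b\in B$, we have $Q_CP=P^*Q_C$.
Thus the range of $Q_C$ is invariant under $P^*$.

Suppose that $C$ is thin.
By (F1), the only arrays on $C$ that annihilate both $N$ and the constants are the multiples of $\delta_C$.
So the restrictions to $C$ of the functions in $N+\mathbb R1$ are exactly the $f$ with $\delta_C(f)=0$.
For these $f$, the arrays $\delta_Cf$ are all the zero-sum arrays on $C$.
The constants contribute only multiples of $\delta_C$, which represent zero.
Hence $Q_C$ has range $D(C)$, and
\begin{equation}\label{cube}
P^*D(C)\subseteq D(C)\quad\text{for every thin cube }C.
\end{equation}

\medskip
\noindent\textit{The case $r\ge3$.}
Take an edge, which we may write as $\{i,j\}\times\{x_2\}\times\dots\times\{x_T\}$.
Note that $T\ge3$.
For $t=2,3$, choose a two-element set $S_t\ni x_t$ different from $\{i,j\}$.
Let $R^{(t)}$ be the box obtained from the edge by enlarging side $t$ to $S_t$.
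Let $W^{(t)}$ be the box with first side $\{i,j\}$, side $t$ equal to $S_t$, and all other sides full.
This box is thin.

Since $r\ge3$, we can enlarge each of $k-1$ further sides of $R^{(t)}$ to a two-element set in two different ways.
This gives two cubes in $W^{(t)}$ with intersection $R^{(t)}$.
By \eqref{cube} and (F3), $D(R^{(t)})$ is invariant.
The boxes $R^{(2)}$ and $R^{(3)}$ both lie in $W^{(2)}$ and intersect in the given edge.
By (F3) again, the span of $[x]-[y]$ is invariant for every edge $\{x,y\}$.

Two edges with a common cell lie on a cycle of length three or four, inside a box with at most two sides of size greater than one.
This box is thin because $T\ge3$.
By (F1) and $k\ge2$, no nonzero zero-sum array on it represents zero.
The edge vectors of the cycle are therefore nonzero and satisfy just one linear relation up to scale, in which all of them occur.
Applying $P^*$ to that relation shows that their eigenvalues are equal.
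By connectedness, all edge vectors have the same eigenvalue.
They span $N^*$, so $P^*$ is a scalar.

\medskip
\noindent\textit{The case $r=2$.}
Here $k+1\le T-1$, so every cube is thin.
Denote the two diagonal cells by $\mathbf1$ and $\mathbf2$.
Fix a nondiagonal cell $x$, and put $Y_t=\{y:y_t=x_t\}$.
Every edge in $Y_t$ lies in a cube contained in $Y_t$, so $D(Y_t)$ is invariant by \eqref{cube}.
Also $D(Y_t)=\spn\{[y]:y\in Y_t\}$, because $Y_t$ contains a diagonal cell.
We claim that
\begin{equation}\label{slab}
\bigcap_{t=1}^TD(Y_t)=\mathbb R[x].
\end{equation}

Represent an element of the left side by an array $\delta_t$ on $Y_t$ for each $t$.
We are free to change the entry of $\delta_t$ at the diagonal cell of $Y_t$.
Suppose that $x_s=1$ and $x_t=2$.
The array $\delta_s-\delta_t\in N^\perp$ vanishes wherever $y_s=2$ and $y_t=1$.
Its common margin $\theta$ is symmetric, so $\theta$ vanishes at every nonconstant $k$-tuple.
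Thus
\begin{equation}\label{diag}
\delta_s-\delta_t\in L^\perp+\spn\{e_{\mathbf1},e_{\mathbf2}\}.
\end{equation}
Fix one such pair $s_0,t_0$, and change the two diagonal entries so that $\delta_{s_0}\equiv\delta_{t_0}$ modulo $L^\perp$.
For another $s$ with $x_s=1$, \eqref{diag} gives $\delta_s-\delta_{s_0}\equiv\alpha e_{\mathbf1}+\beta e_{\mathbf2}$.
The $(2,2)$ entry of the margin for the variables $s$ and $s_0$ shows that $\beta=0$.
We remove $\alpha$ by changing the diagonal entry of $\delta_s$.
The indices with $x_t=2$ are treated in the same way.
All the $\delta_t$ now have the same $k$-way margins, and (F2) proves \eqref{slab}.

It follows that $P^*[x]=\varphi(x)[x]$ for some function $\varphi$ on the nondiagonal cells.
By (F1), the evaluations at the nondiagonal cells of a cube $C$ satisfy just one relation up to scale, with coefficients $(\delta_C)_x$.
Hence $\varphi$ is constant on those cells.
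Every edge lies in a cube, and the nondiagonal cells of $\{1,2\}^T$ are connected by edges when $T\ge3$.
So $P^*$ is again a scalar.

\medskip
It remains to consider $k=T$, and $k=T-1$ with $r=2$.
In the latter case $L^\perp$ is spanned by the alternating array, which is constant on orbits.
So in both cases $N_k$ contains every function with zero orbit sums, and $\MS_k=\mathrm S$.
Unless $(r,T)=(2,2)$, there are at least two nondiagonal orbits.
Let $A$ consist of the elements of $N_k$ supported on one of them, and $B$ of those vanishing on it.
Then $ab=0$, and \eqref{ait} holds everywhere.
Together with Theorem \ref{thm1}, this gives our main result.

\begin{thm}\label{thm3}
Let $(r,T)\ne(2,2)$ and $1\le k\le T$.
\begin{enumerate}
\item[(i)] If $k=T$, or if $r=2$ and $k=T-1$, then $\MS_k=\mathrm S$, and two linear $k$-marginal models separate it nontrivially at every point.
\item[(ii)] In all other cases, let $\pi\in\MS_k$ and let $M_1,\dots,M_m$ be any $k$-marginal models containing $\MS_k$.
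If they separate $\MS_k$ on a neighborhood of $\pi$ in its fibre, then under $\pi$,
\[
G^2(\MS_k)=\max_jG^2(M_j)+o_p(1).
\]
\end{enumerate}
Thus $\MS_k$ has a nontrivial separable decomposition into $k$-marginal models if and only if $\MS_k=\mathrm S$.
\end{thm}

The $2\times2$ table must be excluded, since there the one-sided models $\pi_{12}\le\pi_{21}$ and $\pi_{12}\ge\pi_{21}$ separate MH.

\section{Goodness-of-fit tests}\label{gof}

This section shows how large the failure is for MH, and then constructs separable decompositions.

\subsection{Conflicts between the overall and component tests}

Let $M_1,\dots,M_m$, $m\ge2$, be smooth $1$-marginal models containing MH.
Assume that they are regular at $\pi\in\MH$, with nonzero constraint spaces such that
\begin{equation}\label{direct}
N_1=A_1\oplus\dots\oplus A_m.
\end{equation}
This says that the constraints are independent and the df add up.
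Dually, $N_1^*=U_1\oplus\dots\oplus U_m$, where $U_j$ annihilates every $A_i$ with $i\ne j$.

We first find a cell $x$ with only two distinct entries for which $[x]$ has at least two nonzero components.
Suppose that there is none.
For $i\ne j$, let $v_{t,ij}$ be the evaluation at the cell with $i$ in position $t$ and $j$ elsewhere.
It sends $\sum_sa_s(x_s)\in N_1$ to $a_t(i)-a_t(j)$.
These functionals are nonzero and span $N_1^*$.
For $s\ne t$, the sums $v_{s,ij}+v_{t,ij}$ and $v_{t,ij}+v_{t,jl}$ are again evaluations at cells with at most two distinct entries.
So the two terms of each sum lie in the same summand of $N_1^*$.
Then all the $v_{t,ij}$ lie in one summand, a contradiction.

Take such a cell $x$, with entries $i$ and $j$, and let $\bar x$ be obtained by exchanging $i$ and $j$.
Then $[\bar x]=-[x]$.
Let $\mu$ be the common margin of $\pi$, put $c=\min_l\mu_l$, and define
\[
\pi^0=\sum_l\mu_le_{(l,\dots,l)}+c\bigl(e_x+e_{\bar x}-e_{(i,\dots,i)}-e_{(j,\dots,j)}\bigr).
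\]
This array is nonnegative, and all its one-way margins equal $\mu$.
For $0<\eta\le1/2$, the distribution $\pi'=(1-\eta)\pi^0+\eta\pi$ lies in $\Phi(\pi)$, and
\begin{equation}\label{var}
\pi'(a^2)=2c(1-\eta)a(x)^2+\eta\,\pi(a^2)\qquad(a\in N_1).
\end{equation}

Let $\xi$ be a nonzero component of $[x]$, say the one in $U_1$.
For $\tau>0$, choose $z\in V$ with $z(a)=\tau\xi(a)$ on $N_1$, and sample from $\pi_n=\pi'+z/\sqrt n$.
By Lemma \ref{lem1}, each statistic has a noncentral chi-squared limit, with noncentrality given by \eqref{nc} at $\pi'$.
Call it $\lambda_0$ for MH and $\lambda_j$ for $M_j$.
We have $\lambda_j=0$ for $j\ge2$.
On $A_1$ we have $\xi(a)=a(x)$, so \eqref{var} gives $\lambda_1\le\tau^2/c$ for every $\eta$.
However, $\xi$ is not a multiple of $[x]$, so some $a\in N_1$ has $a(x)=0$ and $\xi(a)\ne0$.
Therefore
\[
\lambda_0\ge\frac{\tau^2\xi(a)^2}{\eta\,\pi(a^2)}\longrightarrow\infty\qquad(\eta\to0).
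\]

The low power of the component tests is not a defect of $G^2$.
By regularity, there are $q_{j,n}\in M_j$ such that $\sqrt n(q_{j,n}-\pi')$ converges to the point of $V\cap A_j^\perp$ nearest to $z$.
Then $nI(\pi_n:q_{j,n})\to\lambda_j/2$.
By Pinsker's inequality, the total variation distance between samples of size $n$ from $\pi_n$ and $q_{j,n}$ is at most $\sqrt{\lambda_j}/2+o(1)$.
Choosing first $\tau$ and then $\eta$ small, we arrive at the following theorem.

\begin{thm}\label{thm4}
Let $m\ge2$ smooth $1$-marginal models contain MH and be regular at $\pi\in\MH$, with nonzero constraint spaces satisfying \eqref{direct}.
For every $\varepsilon>0$, there are $\pi'\in\MH$ with the same margins as $\pi$, and $z\in V$, such that under $\pi'+z/\sqrt n$:
\begin{enumerate}
\item[(i)] the limiting noncentrality of $G^2(\MH)$ exceeds $1/\varepsilon$, while that of every $G^2(M_j)$ is below $\varepsilon^2$;
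\item[(ii)] every sequence of level $\alpha$ tests of any $M_j$ rejects with probability at most $\alpha+\varepsilon$ for all large $n$.
\end{enumerate}
\end{thm}

The distributions used here have almost all their off-diagonal mass in one pair of cells.
For square tables, this means that one pair of categories is confused much more often than the others.

\subsection{The ML and ME models}

Let $r\ge3$, and allow $g$ in \eqref{ml} to be any $C^1$ link with $g'>0$.
At $\pi\in\MH$, write $F_i=F_i^{(1)}$ and $\gamma_i=1/g'(F_i)$.
For the logit link, $\gamma_i=F_i(1-F_i)$.
The functions $w_{it}=1\{x_t\le i\}-1\{x_1\le i\}$, for $i<r$ and $t\ge2$, form a basis of $N_1$.
Eliminating $\Delta_t$ and differentiating shows that \eqref{ml} is regular at $\pi$, with constraint space
\[
\Bigl\{\sum_{i,t}c_{it}w_{it}:\sum_ic_{it}\gamma_i=0\text{ for each }t\Bigr\}.
\]
The constraint space of ME is spanned by the functions $u_{x_t}-u_{x_1}=-\sum_i(u_{i+1}-u_i)w_{it}$.
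Since $\sum_i(u_{i+1}-u_i)\gamma_i>0$, these two spaces satisfy \eqref{direct}.
Condition \eqref{ait} says that, for all $s,t\ge2$,
\begin{equation}\label{mlme}
\gamma_i^{-1}\,\mathrm E_\pi\bigl[w_{is}(X)(u_{X_t}-u_{X_1})\bigr]\quad\text{does not depend on }i.
\end{equation}
These equations are linear on each fibre.
By Theorem \ref{thm3}, they cannot hold on an open part of it.
This answers the question of \citet{OT24}.

\begin{cor}\label{cor1}
Let $r\ge3$ and $T\ge2$.
For any ordered scores with $u_1<u_r$ and any $C^1$ link with $g'>0$, model \eqref{ml} and ME separate MH at $\pi$ if and only if \eqref{mlme} holds.
For every positive common margin, this fails for almost every joint distribution with that margin.
Moreover, the conclusions of Theorem \ref{thm4} apply to this pair.
\end{cor}

For independent responses and the logit link, \eqref{mlme} says that $\mathrm{Cov}(1\{X_1\le i\},u_{X_1})$ is proportional to $F_i(1-F_i)$.
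Taking differences in $i$, we see that this holds exactly when the scores are an affine function of the midranks $(F_{i-1}+F_i)/2$.
This agrees with the connection between proportional odds and the Wilcoxon test \citep{Mc80}.

\subsection{Separation with one more order of margins}

Let $k\le T-1$, and let $B$ be a subspace of $N_1$ with $\{0\}\ne B\ne N_k$.
The main example is the constraint space of ME.
We orthogonalize the remaining constraints, in the manner of \citet{N59}, and regard the result as a model.
Define
\[
M^B=\bigl\{\pi\in\PP:\text{for some }b\in B,\ \pi(a)=\pi(ab)\text{ for all }a\in N_k\bigr\}.
\]
The equations with $a\in B$ determine $b=b_\pi$, a smooth function of the two-way margins.
Thus $M^B$ is the zero set of the functions $\pi(a)-\pi(ab_\pi)$, where $a$ runs through a basis of a complement of $B$ in $N_k$.
These functions depend only on the $(k+1)$-way margins.
On $H(B)$ we have $b_\pi=0$, so $M^B\cap H(B)=\MS_k$.

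Let $\pi\in\MS_k$.
The derivative $\dot b$ of $b_\pi$ in the direction $z\in V$ satisfies $\pi(b\dot b)=z(b)$ for all $b\in B$.
Hence the derivative of $\pi(a)-\pi(ab_\pi)$ is $z(a-\Pi a)$, where $\Pi$ is the $\pi$-orthogonal projection on $B$.
So $M^B$ is regular at $\pi$, and its constraint space is the orthogonal complement of $B$ in $N_k$.
Condition \eqref{ait} now shows that the order of the margins in Theorem \ref{thm3} is sharp.

\begin{thm}\label{thm5}
Let $k\le T-1$, and let $B\subseteq N_1$ be a subspace with $\{0\}\ne B\ne N_k$.
The $(k+1)$-marginal model $M^B$ and the $1$-marginal model $H(B)$ have intersection $\MS_k$ and separate it nontrivially at every point.
\end{thm}

For square tables with $H(B)=\ME$, the model $M^B$ is
\[
F_i^{(1)}-F_i^{(2)}=\beta\sum_{j\le i<l}(u_l-u_j)(\pi_{jl}+\pi_{lj})\qquad(i=1,\dots,r-1).
\]
Like ML, it has one shift parameter.
The shift at each cutpoint is proportional to the amount of disagreement across that cutpoint.

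\subsection{Exact separation}

Let $H=H(B)$ be any linear model, and let $M_0\subseteq H$ be a model that is closed in $\PP$.
The set $B^+=\{b\in B:1+b>0\}$ is bounded, because $B$ is annihilated by a positive array.
If $q\in H$ and $b\in B^+$, the array $q\cdot(1+b)$ belongs to $\PP$.
Define the \textit{tilted model}
\[
M_0[B]=\{q\cdot(1+b):q\in M_0,\ b\in B^+\}.
\]
We use the duality that underlies empirical likelihood \citep{My95,O01}:
\begin{equation}\label{dual}
\inf_{q\in H}I(p:q)=\sup_{b\in B^+}p\bigl(\log(1+b)\bigr).
\end{equation}

Here is a proof that allows empty cells.
The identity
\begin{equation}\label{fact}
I\bigl(p:q\cdot(1+b)\bigr)=I(p:q)-p\bigl(\log(1+b)\bigr)
\end{equation}
and the nonnegativity of $I$ give ``$\ge$''.
For $p\in\PP$, the function being maximized is strictly concave and tends to $-\infty$ at the boundary of $B^+$.
It has a unique stationary point $b_p$, which is smooth in $p$ by the implicit function theorem.
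Stationarity says that $q_p=p/(1+b_p)$ annihilates $B$.
It follows that $q_p(1)=q_p(1+b_p)=1$, so $q_p\in H$, and \eqref{dual} holds.
For general $p$, apply this to $(1-\eta)p+\eta\pi$ with $\pi\in\PP$, and let $\eta\to0$.
Since $\log q\le0$, the lower limit of the left side is at least its value at $p$.
By convexity, the upper limit of the right side is at most its value at $p$.
This proves ``$\le$''.

The same argument shows that $(q,b)\mapsto q\cdot(1+b)$ is a diffeomorphism from $H\times B^+$ onto $\PP$, with inverse $p\mapsto(q_p,b_p)$.
So $M_0[B]$ is closed in $\PP$ and meets $H$ in $M_0$.
If $M_0$ is linear, $M_0[B]$ is regular everywhere, and its df equals the codimension of $M_0$ in $H$.
Minimizing \eqref{fact} over $q\in M_0$ and $b\in B^+$ separately gives
\[
G^2(M_0[B])=G^2(M_0)-G^2(H).
\]

Finally, a closed model $M$ is determined by the values of $G^2(M)$.
Indeed, $\inf_{q\in M}I(p:q)$ is the difference of $\sum_xp_x\log p_x$ and a finite convex function, so it is continuous on $\PP$.
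It is thus determined by its values at rational $p$, and its zero set in $\PP$ is $M$.
We have proved the following theorem.

\begin{thm}\label{thm6}
Let $M_0$ be a closed model contained in a linear model $H(B)$.
Then $M_0=H(B)\cap M_0[B]$, and for every observed table,
\[
G^2(M_0)=G^2\bigl(H(B)\bigr)+G^2\bigl(M_0[B]\bigr).
\]
No other closed model can replace $M_0[B]$ in this identity.
If $M_0$ is linear with $d$ df, then $M_0[B]$ is regular everywhere with $d-\dim B$ df.
\end{thm}

In particular, for $r\ge3$, the statistic $G^2(\MH)-G^2(\ME)$ has a chi-squared limit with $(T-1)(r-2)$ df throughout the tilted model, including the points where ME is false.

For strictly increasing scores, let $B_j$ be spanned by the functions $u_{x_t}^l-u_{x_1}^l$ with $l\le j$.
Then $B_0=\{0\}$ and $B_{r-1}=N_1$.
Repeated use of Theorem \ref{thm6} gives
\[
G^2(\MH)=\sum_{j=1}^{r-1}G^2\bigl(H(B_j)[B_{j-1}]\bigr).
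\]
This is an exact partition into models for the mean, the second moment, and so on, each with $T-1$ df.

There is also a consequence for pairs of linear models.
Suppose that $A\cap B=\{0\}$ and that $H(A)$ and $H(B)$ separate their intersection $M_0$ at every point.
By \eqref{ait}, $M_0[B]\subseteq H(A)$.
The left side is a closed submanifold with the same dimension as the connected manifold $H(A)$, so the two are equal.

\begin{cor}\label{cor2}
If two linear models with independent constraints separate their nonempty intersection at every point, their likelihood ratio statistics add exactly to that of the intersection for every table.
\end{cor}

\section{Empirical studies}\label{emp}

\subsection{Example 1}

We verify the values stated for Table \ref{tab1}, using $u_i=i$.
Replacing $(n_{12},n_{21})$ by $(94,106)$ gives a table that satisfies ME.
Replacing it by $(106,94)$ gives the margins $(214,308,202)$ and $(202,308,214)$, which satisfy ML.
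Each fitted table is a limit of positive tables with the same margins.
Hence
\[
\max\{G^2(\ME),G^2(\ML)\}\le200\log\frac{100^2}{94\cdot106}<0.722.
\]
Replacing $(n_{23},n_{32})$ by $(8,8)$ gives a table that satisfies MH, with deviance
\[
28\log(7/4)+4\log(1/4)\approx10.124.
\]
The choice $b=\frac34(1\{x_2=3\}-1\{x_1=3\})$ in \eqref{dual} shows that this value is $G^2(\MH)$.
By Theorem \ref{thm6}, the exact complement of ME has $G^2>9.40$ on one df.
It detects the departure that both ML and ME miss.

\subsection{Example 2}

We use the statistics reported by \citet{OT24} for two $3\times3\times3$ tables.
For the dysmenorrhea crossover study, $G^2(\MH)=46.28$, $G^2(\ME)=44.81$ and $G^2(\ML)=0.52$.
The exact complement of ME has $G^2=1.47$ on two df.
So the lack of homogeneity can be attributed to the means.

For the opinions on government spending, $G^2(\MH)=38.21$ and $G^2(\ME)=26.07$.
The exact complement has $G^2=12.14$ on two df and is rejected at the 5\% level.
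Here a tilt by the scores does not account for the differences between the margins.

\section{Concluding remarks with discussions}\label{fin}

We have shown that the ML and ME models are not separable for $r\ge3$, and that no other choice of marginal components repairs this.
For a table larger than $2\times2$ with $\MS_k\ne\mathrm S$, the lowest order of margins from which a nontrivial separable decomposition of $\MS_k$ can be built is exactly $k+1$.
In practice, accepting every component of a marginal decomposition is not a reason to accept MH.
The tilted model of Theorem \ref{thm6} restores additivity, and its statistic requires no additional fitting.
When $M_0=\mathrm S$ and $H(B)=\ME$, it reduces to the Pearsonian ordinal quasi-symmetry model, for which \citet{OT24} observed exact additivity numerically.

Two questions remain.
Theorem \ref{thm4} is proved only for $k=1$.
For $k\ge2$ and $\MS_k\ne\mathrm S$, Theorem \ref{thm3} rules out separability, but we have not shown that the conflict between the tests can be made arbitrarily large.
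Also, Theorem \ref{thm1} applies to every regular marginal model, including the regular marginal log-linear models of \citet{BR02}.
A list like that of Theorem \ref{thm2} for general hypotheses about higher-order margins would be of interest.

\begin{thebibliography}{99}

\bibitem[Aitchison(1962)]{A62}
Aitchison, J. (1962). Large-sample restricted parametric tests. \textit{J. Roy. Statist. Soc. B}, 24, 234--250.

\bibitem[Bergsma and Rudas(2002)]{BR02}
Bergsma, W. P. and Rudas, T. (2002). Marginal models for categorical data. \textit{Ann. Statist.}, 30, 140--159.

\bibitem[Bhapkar and Darroch(1990)]{BD90}
Bhapkar, V. P. and Darroch, J. N. (1990). Marginal symmetry and quasi symmetry of general order. \textit{J. Multivariate Anal.}, 34, 173--184.

\bibitem[Chernoff(1954)]{C54}
Chernoff, H. (1954). On the distribution of the likelihood ratio. \textit{Ann. Math. Statist.}, 25, 573--578.

\bibitem[Darroch and Silvey(1963)]{DS63}
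Darroch, J. N. and Silvey, S. D. (1963). On testing more than one hypothesis. \textit{Ann. Math. Statist.}, 34, 555--567.

\bibitem[Lang(1996)]{L96}
Lang, J. B. (1996). On the partitioning of goodness-of-fit statistics for multivariate categorical response models. \textit{J. Amer. Statist. Assoc.}, 91, 1017--1023.

\bibitem[Lang and Agresti(1994)]{LA94}
Lang, J. B. and Agresti, A. (1994). Simultaneously modeling joint and marginal distributions of multivariate categorical responses. \textit{J. Amer. Statist. Assoc.}, 89, 625--632.

\bibitem[McCullagh(1980)]{Mc80}
McCullagh, P. (1980). Regression models for ordinal data. \textit{J. Roy. Statist. Soc. B}, 42, 109--142.

\bibitem[Miyamoto et al.(2005)]{MNT05}
Miyamoto, N., Niibe, K. and Tomizawa, S. (2005). Decompositions of marginal homogeneity model using cumulative logistic models for square contingency tables with ordered categories. \textit{Austrian J. Statist.}, 34, 361--373.

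\bibitem[Moreau(1962)]{M62}
Moreau, J. J. (1962). D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \textit{C. R. Acad. Sci. Paris}, 255, 238--240.

\bibitem[Morgan(1939)]{Mo39}
Morgan, W. A. (1939). A test for the significance of the difference between the two variances in a sample from a normal bivariate population. \textit{Biometrika}, 31, 13--19.

\bibitem[Motzkin(1935)]{M35}
Motzkin, T. (1935). Sur quelques propri\'et\'es caract\'eristiques des ensembles convexes.\textit{Atti Accad. Naz. Lincei Rend.}, 21, 562--567.

\bibitem[Mykland(1995)]{My95}
Mykland, P. A. (1995). Dual likelihood. \textit{Ann. Statist.}, 23, 396--421.

\bibitem[Neyman(1959)]{N59}
Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \textit{Probability and Statistics}, 213--234. Wiley.

\bibitem[Okahara and Tahata(2024)]{OT24}
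Okahara, H. and Tahata, K. (2024). A generalized ordinal quasi-symmetry model and its separability for analyzing multi-way tables. arXiv:2405.04193.

\bibitem[Owen(2001)]{O01}
Owen, A. B. (2001). \textit{Empirical Likelihood}. Chapman \& Hall/CRC.

\bibitem[Pitman(1939)]{P39}
Pitman, E. J. G. (1939). A note on normal correlation. \textit{Biometrika}, 31, 9--12.

\bibitem[Tahata et al.(2007)]{TKT07}
Tahata, K., Katakura, S. and Tomizawa, S. (2007). Decompositions of marginal homogeneity model using cumulative logistic models for multi-way contingency tables. \textit{REVSTAT}, 5, 163--176.

\bibitem[Tahata and Tomizawa(2008)]{TT08}
Tahata, K. and Tomizawa, S. (2008). Generalized marginal homogeneity model and its relation to marginal equimoments for square contingency tables with ordered categories. \textit{Adv. Data Anal. Classif.}, 2, 295--311.

\bibitem[Tomizawa and Tahata(2007)]{TT07}
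Tomizawa, S. and Tahata, K. (2007). The analysis of symmetry and asymmetry: orthogonality of decomposition of symmetry into quasi-symmetry and marginal symmetry for multi-way tables. \textit{J. Soc. Fr. Stat.}, 148, 3--36.

\end{thebibliography}

\end{document}
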